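# Low-Distortion Coordinates for Nearly Flat, Well-Sampled Data in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Global methods for nonlinear dimensionality reduction estimate distances with small relative error, but this guarantee is lost when the distances are converted to coordinates. We show that the loss is avoidable. Given the distances between $N$ points of $\mathbf R^d$ to within a sufficiently small relative error $\epsilon$, we compute coordinates in $\mathbf R^d$ which reproduce every distance above the sampling resolution to within relative error $O(\epsilon)$, independently of $N$. The dimension is fixed, the point set must be thick (locally far from every hyperplane), and the running time is $\exp(\log^{O(1)}N)$. Consequently, a nearly conformal embedding of a nearly uniformly sampled convex region can be inverted to the same accuracy, with no smoothness assumption.

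## 1 Introduction

This paper concerns the last stage of manifold learning, in which estimated distances are turned into coordinates. De Silva and Tenenbaum [1] distinguish global methods from local ones by their aim of representing the data faithfully at every scale. For distances this aim is met. Isomap [2,3] recovers them up to a factor $1\pm\epsilon$, optimal rates are known [4,5], and C-Isomap [1] carries the idea over to conformal embeddings. The user, however, wants coordinates. If the model holds only approximately, then $\epsilon$ stays fixed as the sample grows, while the number of scales in the data increases without bound. Can coordinates be found which are accurate on all of these scales at once?

The classical tools give no such guarantee. Error bounds for multidimensional scaling (MDS) and its landmark version LMDS are proportional to the size of the whole configuration [6]. Indeed, two points whose separation is $\epsilon$ times their distance from the landmarks may have identical estimated landmark distances, and LMDS then merges them.

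Other relevant work is of two kinds. Geometric constructions of Reifenberg type glue local charts together from coarse scales to fine [7]. They lose a constant factor at each scale, so the distortion grows like a power of $N$, unless the errors satisfy a summability condition [8]. Approximation algorithms treat the task as an optimisation problem, and meet a serious obstacle. For $d\ge3$ it is NP-hard to distinguish metrics which embed in $\mathbf R^d$ with a certain constant distortion from metrics which need distortion $N^{c/d}$ [9]. Recent algorithms therefore control only an average of the errors [10,11].

Here we give an algorithm, Seam MDS (SMDS), whose worst-case relative error above the sampling resolution is $O(\epsilon)$. It requires $\epsilon$ to be below a constant threshold and the hidden points to be thick, as a dense sample of a convex region is. For fixed $d$ it runs in quasi-polynomial time. To our knowledge, no subexponential algorithm was known to achieve any distortion bound independent of $N$ in this setting, even for a slightly distorted planar grid.

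The idea is to cut the data along *seams*, solve the cut problem by exhaustive recursion, and then close the cuts. The seams are curved at every scale, so a path can follow one only by accumulating length, and this length pays for the errors made along it. Several ingredients are borrowed. The cells are a version of Christ's cubes [12], and recursion over a hierarchical dissection follows Arora [13]. The length argument is in the spirit of Jones [14], and the freedom of functions on wiggly sets goes back to Whitney [15]. Aligning local charts, with rotations found before positions, is also an established technique [16].

Section 2 applies SMDS to nearly conformal embeddings. Section 3 presents SMDS and proves the main result, Theorem 2.

## 2 Inverting nearly conformal embeddings

### 2.1 The generative model

Let $d\ge2$, and let $Y\subset\mathbf R^d$ be compact and convex with $B(0,1)\subset Y\subset B(0,A)$. Hidden points $y_1,\dots,y_N$, $N\ge2$, are drawn independently from a density on $Y$ lying between $e^{-\epsilon}/\mathrm{vol}\,Y$ and $e^{\epsilon}/\mathrm{vol}\,Y$. We observe $x_i=f(y_i)\in\mathbf R^D$.

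A conformal map nearly preserves the order of the distances from a point to its close neighbours, and we assume nothing more. Call $f$ *$\epsilon$-conformal below scale $r_0$* if, for all $y,z,z'\in Y$,

$$|y-z|\le r_0\ \text{ and }\ |y-z'|>e^\epsilon|y-z|\quad\Longrightarrow\quad|f(y)-f(z')|>|f(y)-f(z)|.\tag{1}$$

This is a form of weak quasisymmetry [17].

### 2.2 The algorithm

Counting edges in a nearest-neighbour graph measures distance in units of the local density [1,18]. Neighbourhoods near the boundary of $Y$ are too large, however, so we calibrate them against the interior. Put $k=\lceil C_1\epsilon^{-d}\log N\rceil$ and $\nu=\lceil3A\rceil+1$.

1. Call an ordered pair $(i_0,i_1)$ *long* if it extends to a sequence $i_0,\dots,i_\nu$ with two properties: the distances $|x_{i_t}-x_{i_{t-1}}|$ are non-increasing in $t$, and more than $k$ other data points lie within distance $|x_{i_\nu}-x_{i_{\nu-1}}|$ of $x_{i_\nu}$. Join $i$ to $j$ if neither $(i,j)$ nor $(j,i)$ is long.

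2. Let $\rho(i,j)$ be the least number of edges in a path from $i$ to $j$.

3. Apply SMDS to $\rho$, with accuracy $C_2\epsilon$, resolution $1/\epsilon$ and thickness $1/(4A)$, to obtain $\hat y_1,\dots,\hat y_N\in\mathbf R^d$.

**Theorem 1.** *There are positive constants $\epsilon_0,c,C,C_1,C_2$, depending only on $d$ and $A$, such that the following holds in the model above. Let $0<\epsilon\le\epsilon_0$, let $f$ satisfy (1), and suppose that*

$$h_N:=\epsilon^{-2}(\log N/N)^{1/d}\le c\min(r_0,1).$$

*Then with probability at least $1-1/N$ the algorithm stops within time $\exp(C\log^CN)$ and, for a single scale factor $r>0$ and all $i,j$,*

$$\big|\,r|\hat y_i-\hat y_j|-|y_i-y_j|\,\big|\le C\epsilon\,(|y_i-y_j|+h_N).$$

*Proof.* Define $r$ by $N\,\mathrm{vol}\,B(0,r)=k\,\mathrm{vol}\,Y$. Then $r/\epsilon$ is comparable to $h_N$, so we may assume that $r/\epsilon\le\min(r_0,1)$. By convexity, $Y\cap B(y,t)$ contains a ball of radius $t/(2A)$ whenever $y\in Y$ and $t\le2A$. If $C_1$ is large, the following hold with probability at least $1-1/N$.

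- Every point of $Y$ is within $\epsilon r$ of a sample point.
- Every ball $B(y_i,e^{-3\epsilon}r)$ contains at most $k$ other sample points.
- If $B(y_i,2r)\subset Y$, then $B(y_i,e^{3\epsilon}r)$ contains more than $k$ other sample points.

For the first, take an $\epsilon r/2$-net of $Y$. It has at most $N$ points, and the ball of radius $\epsilon r/2$ about each is empty with probability $e^{-\Omega(k\epsilon^d)}$. By Chernoff's bound, the other two fail for a given $i$ with probability $e^{-\Omega(k\epsilon^2)}$.

Suppose that $|y_{i_0}-y_{i_1}|\le r_-:=e^{-(\nu+3)\epsilon}r$. Along a sequence with non-increasing observed distances, (1) lets the hidden step length grow by at most a factor $e^\epsilon$ at a time. The points counted at the end therefore lie in $B(y_{i_\nu},e^{-3\epsilon}r)$, and the pair is not long.

Suppose that $|y_{i_0}-y_{i_1}|>r_+:=(1+20\nu\epsilon)r$. Walk from $y_{i_1}$ straight towards the origin, or in any fixed direction if $|y_{i_1}|<1/2$. Use steps of length $(1+10(\nu+1-t)\epsilon)r$ for $t=2,\dots,\nu$. By convexity the walk ends at least $3r$ from the boundary. Move each stopping point to a sample point within $\epsilon r$. Each step is now at most $2r$, and is shorter than its predecessor by a factor exceeding $e^\epsilon$. The last step is longer than $e^{4\epsilon}r$. By (1) and the third property, the pair is long.

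Placing sample points along the segment from $y_i$ to $y_j$ now gives

$$\frac{|y_i-y_j|}{r_+}\le\rho(i,j)\le\frac{|y_i-y_j|}{r_--2\epsilon r}+1.$$

Thus the points $y_i/r$ satisfy hypothesis (2) below, with accuracy $C_2\epsilon$ and resolution $1/\epsilon$. For $r/\epsilon\le t\le2A$, the set $Y\cap B(y_i,t)$ contains a ball of radius $t/(2A)\ge4\epsilon r$. The sample points in that ball lie in no slab of width $t/(4A)$. Theorem 2 therefore applies. ∎

### 2.3 Examples

By compactness, every $C^1$ conformal embedding of $Y$ satisfies (1) for any $\epsilon>0$ and some $r_0$. So does every $C^1$ embedding whose derivative has condition number below $e^\epsilon$. Condition (1) survives when the observed distances are replaced by their square roots, and the proof works for data in any metric space.

The order $\epsilon$ of the relative error is optimal. Let $Y$ be the unit ball, sampled uniformly, and let $f$ stretch the first axis by $e^\epsilon$. The identity map on the ellipsoid $f(Y)$ produces data with the same law. The two models disagree by a factor $e^\epsilon$ about the ratio of lengths along the first two axes.

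## 3 Coordinates from a hierarchy of landmarks

Let $P\subset\mathbf R^d$ be a hidden set of $N\ge2$ points with diameter $\Delta$, and let $0<h\le\Delta$ be a *resolution*. Write $|y-z|_h=|y-z|+h$. We are given a symmetric nonnegative matrix $\rho$ with zero diagonal and *accuracy* $\epsilon$:

$$\big|\rho(y,z)-|y-z|\big|\le\epsilon|y-z|_h\qquad(y,z\in P).\tag{2}$$

Following [19], call $P$ *$\tau$-thick* if, for every $y\in P$ and $h\le t\le\Delta$, the set $P\cap B(y,t)$ lies in no slab of width $\tau t$. The algorithm sees only $\rho,d,\epsilon,h,\tau$. We count operations on real numbers, including the diagonalisation of $d\times d$ matrices, at unit cost.

Constants are chosen in the following order. Let $n_d$ bound the size of a $\frac12$-separated subset of a ball of radius 20, and put $a=(40n_d)^{-2}$. Choose $b\le a/40$ small in terms of $d$, as required in Lemma 1. All constants $C,K,K'$ and $O(\cdot)$ depend only on $d$ and $\tau$. Finally, $\epsilon$ is small in terms of these.

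### 3.1 The Seam MDS algorithm

Put $s_0=\max(h,\max\rho)$ and $s_m=b^ms_0$. Let $L$ be the last index with $s_L\ge h$, and put $T=\lceil\log_2(L+2)\rceil$. The algorithm has four stages.

**1. Landmarks and seams.** For $0\le m\le L$, choose and order a maximal set $P_m\subset P$ whose mutual $\rho$-distances exceed $s_m$. These are the *landmarks* of level $m$; copies of a point at different levels count as different landmarks. The *parent* of $q\in P_{m+1}$ is the first $p\in P_m$ with $\rho(p,q)\le s_m$. This defines a tree, since $P_0$ is a single point. Attach each $y\in P$ to a landmark $y^L\in P_L$ by the same rule, and let $y^m$ be the level-$m$ ancestor of $y^L$.

Distinct $p,q\in P_m$ are *adjacent* if $\rho(p,q)\le10s_m$. An adjacent pair is *cut* if $m\ge T$ and their ancestors at level $m-T$ differ. The *seam* $S_m$ is the set of level-$m$ landmarks which belong to a cut pair. An *edge* is an adjacent pair or a pair (parent, child).

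**2. Charts.** For each landmark $p$, compute the local chart $\psi_p:P\to\mathbf R^d$ of Lemma 1.

**3. Alignment with cuts.** Give each $p\in P_m$ a *pose*, consisting of a matrix $U_p\in\epsilon\mathbf Z^{d\times d}$ and a vector $t_p\in\epsilon s_m\mathbf Z^d$, subject to three conditions.

- (a) Each $U_p$ is within $K\epsilon$ of an orthogonal matrix. At the root, $\|U_p-\mathrm{Id}\|\le K\epsilon$ and $t_p=0$.
- (b) For each edge $(p,q)$ which is not cut, with $p\in P_m$,
$$\|U_p-U_q\|\le K\epsilon,\qquad|t_q-t_p-U_p\psi_p(q)|\le K\epsilon s_m.$$
- (c) Each landmark in a seam has the same matrix as its parent.

**4. Closing the cuts.** Discard the vectors $t_p$. Let $m(y,z)$ be the largest $m\le L$ with $\rho(y,z)\le s_m$, and put

$$v(y,z)=U_p\big(\psi_p(z)-\psi_p(y)\big),\qquad p=y^{m(y,z)}.$$

For each coordinate $i$, give the complete directed graph on $P$ the weights $v_i(y,z)+2K'\epsilon(\rho(y,z)+h)$. Output the shortest-path distance $F_i(y)$ from a fixed source to $y$.

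**Theorem 2.** *For every $d\ge1$ and $\tau>0$ there are constants $\epsilon_0,C,K,K'>0$ with the following property. If $P$ is $\tau$-thick and (2) holds with $0<\epsilon\le\epsilon_0$, then SMDS runs in time $\exp(C\log^CN)$, and its output $F:P\to\mathbf R^d$ satisfies*

$$\big|\,|F(y)-F(z)|-|y-z|\,\big|\le C\epsilon|y-z|_h\qquad\text{for all }y,z\in P.$$

If the points are also $\tau h$-separated, then $F$ has distortion $1+O(\epsilon)$ in the usual sense. This covers every metric space within distortion $1+\epsilon$ of a grid $\{1,\dots,n\}^d$, with the correspondence unknown.

We first record some consequences of (2). For $s\ge h$, the inequality $\rho(y,z)\le s$ implies $|y-z|\le(1+3\epsilon)s$, and $\rho(y,z)>s$ implies $|y-z|>(1-3\epsilon)s$. Hence:

- The set $P_m$ is $s_m/2$-separated, and each landmark has at most $C$ children.
- Every point or landmark is within $2s_m$ of its level-$m$ ancestor.
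- Adjacent landmarks are within $11s_m$ of each other, and level-$m$ landmarks within $9s_m$ of each other are equal or adjacent.

In particular, adjacent landmarks have equal or adjacent parents, and $y^m,z^m$ are equal or adjacent whenever $|y-z|\le4s_m$.

Also, $s_{m(y,z)}$ is comparable to $|y-z|_h$. Suppose that matrices $M_0,\dots,M_L$ satisfy $\|M_{j+1}-M_j\|\le C\epsilon$. Then

$$M_{m(y,z)}(z-y)=M_m(z-y)+O(\epsilon s_m)\qquad\text{whenever }|y-z|\le11s_m.\tag{3}$$

Indeed $m'=m(y,z)$ is at least $m-C$, so that $|m'-m|s_{m'}\le Cs_m$.

### 3.2 Local charts

**Lemma 1.** *Charts can be computed in polynomial time so that, for some orthogonal matrices $G_p$,*

$$\psi_p(y)=G_p(y-p)+O(\epsilon s_m)\qquad(p\in P_m,\ |y-p|\le20s_m),$$

*and $\|G_p-G_q\|\le C\epsilon$ on every edge. There are also maps $\Gamma_m$ from $P$ to the orthogonal matrices, with $\Gamma_0$ constant, such that*

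- *$\|\Gamma_m(y)-G_p\|\le C\epsilon$ if $p\in P_m$ and $|y-p|\le2s_m$;*
- *$\|\Gamma_m(y)-\Gamma_m(z)\|\le C\epsilon|y-z|/s_m$ if $|y-z|\le s_m$.*

*Proof.* We begin with trilateration, as in LMDS. For $p\in P_m$, put

$$g(y,z)=\tfrac12\big(\rho(p,y)^2+\rho(p,z)^2-\rho(y,z)^2\big).$$

Within $20s_m$ of $p$, this equals $\langle y-p,z-p\rangle+O(\epsilon s_m^2)$. Among points $l_1,\dots,l_d$ with $\rho(p,l_i)\le2s_m$, choose those maximising the least eigenvalue of $B=(g(l_i,l_j))$.

This eigenvalue is at least $s_m^2/C$. Indeed, thickness lets us pick successive points of $B(p,s_m)$, each at distance at least $\tau s_m/4$ from the affine span of $p$ and its predecessors. If $V$ has columns $l_i-p$, it follows that

$$\tilde\psi_p(y):=B^{-1/2}\big(g(l_i,y)\big)_{i=1}^d=H_p(y-p)+O(\epsilon s_m),$$

where $H_p=(V^TV)^{-1/2}V^T$ is orthogonal.

We now rotate these charts one level at a time, leaving the root chart unchanged. Suppose that level $m$ is finished. Let $\kappa_m$ be the maximum of $\|G_p-G_q\|$ over its adjacent pairs, and assume that $\kappa_m\le1/4$. Let $\Pi$ denote the orthogonal polar factor, which is Lipschitz within distance $1/2$ of an orthogonal matrix. Define

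$$\Gamma_m(y)=\Pi\Big(\sum_{p\in P_m}\theta_p(y)G_p\Big),$$

where the weights $\theta_p(y)$ sum to 1 and are proportional to $(2s_m-|y-p|)_+$. The normalising sum is at least $s_m/2$. When $|y-z|\le s_m$, at most $n_d$ landmarks contribute at $y$ or $z$, and they are pairwise adjacent. So both assertions about $\Gamma_m$ hold with $C_d\kappa_m$ in place of $C\epsilon$, where $C_d$ depends on $d$ but not on $b$.

Take $q\in P_{m+1}$, with its points $l_i$ and matrix $B$. For $p\in P_m$ within $3s_m$ of $q$, let $Z_p$ have columns $\psi_p(l_i)-\psi_p(q)$. Then $Z_pB^{-1/2}=G_pH_q^T+O(\epsilon)$. Average these matrices with weights proportional to $(2s_m-\rho(q,p))_+$ and apply $\Pi$. The result is a computable orthogonal matrix $\Omega=\Gamma_m(q)H_q^T+O(\epsilon)$.

Set $\psi_q=\Omega\tilde\psi_q$, so that $G_q=\Omega H_q=\Gamma_m(q)+O(\epsilon)$. The error constant does not depend on $m$ or $\kappa_m$, and so

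$$\kappa_{m+1}\le11bC_d\kappa_m+C\epsilon.$$

Choose $b\le1/(22C_d)$. Since $\kappa_0=0$, induction gives $\kappa_m=O(\epsilon)$ at every level. The bound on parent–child edges follows from $G_q=\Gamma_m(q)+O(\epsilon)$. ∎

### 3.3 Loops and seams

Let $\Sigma_j$ be the union of the spheres of radius $s_j$ centred at the points of $P_j$. A seam lies close to these spheres at $T$ consecutive scales:

$$\mathrm{dist}(y,S_m)\le5s_m\quad\Longrightarrow\quad\mathrm{dist}(y,\Sigma_j)\le as_j\ \text{ for }m-T\le j<m.\tag{4}$$

To see this, take a cut pair with one member within $5s_m$ of $y$. Its level-$(j+1)$ ancestors $p',q'$ are within $18s_{j+1}$ of $y$, and have different parents. Let $p$ be the earlier of these parents, say that of $p'$. Then $\rho(p,p')\le s_j<\rho(p,q')$, so $\big||y-p|-s_j\big|\le(18b+3\epsilon)s_j\le as_j$.

A *loop* is a sequence of points of $P$ ending where it starts. Its length $\ell$ is the sum of $|y-z|_h$ over its steps $(y,z)$. An *arc of level $m$* is a consecutive portion of the loop, possibly a single point, which stays within $2s_m$ of its first point. For such an arc $I$, put $s(I)=s_m$, and let $|I|$ be the distance between its ends.

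We decompose a loop into a tree of arcs. The root is the whole loop, at the largest level $m_0\le L$ at which it is an arc. Thus $s_{m_0}\le\ell/b$.

To subdivide an arc $I$ of level $m<L$, let $u_1$ be its first point. Let $u_{i+1}$ be the first point after $u_i$ with $|u_{i+1}-u_i|>s_{m+1}$, for as long as one exists. Split $I$ at these points. If $|u_{i+1}-u_i|>2s_{m+1}$, *detach* the last step of the $i$th piece. The remaining pieces are arcs of level $m+1$, the *children* of $I$. An arc of level $L$ has no children, and all its steps are detached. The children and detached steps of $I$ are its *parts*.

Every step of the loop is detached exactly once. A step $(y,z)$ detached at level $m$ satisfies

$$|y-z|\le4s_m,\qquad s_m\le|y-z|_h/b.\tag{5}$$

Let the *excess* $e(I)\ge0$ be the sum of the end-to-end distances of the parts of $I$, minus $|I|$. Let $n(I)$ be the number of children. Telescoping, and the spacing of the $u_i$, give

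$$\sum_Ie(I)\le\ell,\qquad n(I)\,b\,s(I)\le3s(I)+e(I).\tag{6}$$

Call an arc of level $m$ *bad* if it is the root, or if its first point is within $5s_m$ of $S_m$. Otherwise it is *good*. Put

$$w(I)=\sum_Js(I)/s(J)\le2,$$

where $J$ ranges over the bad arcs among $I$ and its ancestors. The next lemma is the main estimate. Its constant does not depend on the number of levels.

**Lemma 2.** *For every loop, $\sum_Iw(I)s(I)\le C\ell$. In particular, $\sum_{I\text{ bad}}s(I)\le C\ell$.*

*Proof.* Let $I$ have level $m<L$, and let $n'$ be the number of its children which contain a point within $as_m$ of $\Sigma_m$. We claim that

$$n's_{m+1}\le\tfrac12s_m+Ce(I).\tag{7}$$

Rescale so that $s_m=1$. If $e(I)\ge a^2$, the claim follows from (6), so assume that $e(I)<a^2$.

The distances from $u_i$ to the two ends of $I$ sum to at most $|I|+e(I)$. Hence every $u_i$ is within

$$\tfrac12\sqrt{e(I)(2|I|+e(I))}\le2a$$

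of a fixed line through these ends. The first point of a counted child is within $a+2b\le2a$ of $\Sigma_m$. Its projection on the line is therefore within $4a$ of one of at most $n_d$ unit spheres.

The points of a line within $4a$ of a unit sphere are covered by two intervals of length $4\sqrt a$. If $u_i$ and $u_j$, with $i<j$, project into the same interval, then

$$(j-i)b\le|u_i-u_j|+e(I)\le4\sqrt a+4a+a^2\le9\sqrt a.$$

The first inequality holds because shortcutting from $u_i$ to $u_j$ saves at most $e(I)$. Thus $n'b\le2n_d(9\sqrt a+b)\le20n_d\sqrt a=1/2$, which proves (7).

Let $e_m$ be the total excess at level $m$. Let $B_m^i$ be $s_m$ times the number of level-$m$ arcs containing a point $y$ such that $\mathrm{dist}(y,\Sigma_j)\le as_j$ for all $m-i\le j<m$. The parent of an arc counted in $B_{m+1}^{i+1}$ is counted in $B_m^i$, so (7) gives

$$B_{m+1}^{i+1}\le\tfrac12B_m^i+Ce_m.$$

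The spacing of the subdivision points gives $B^0_{m+1}\le bB^0_m+\ell$. Hence $B_m^0\le\ell/b$ for all $m\ge m_0$.

Let $B_m$ be $s_m$ times the number of bad arcs at level $m$. Taking $i=\min(T,m-m_0)$ and using (4), we obtain

$$B_m\le B_m^i\le2^{-i}\ell/b+C\sum_{j<m}2^{j-m}e_j.$$

Since $(L+1)2^{-T}\le1$ and $\sum e_j\le\ell$, it follows that $\sum_mB_m\le C\ell$.

Finally, let $W_m$ be the sum of $w(I)s(I)$ at level $m$. The weight of a child of $I$ is $bw(I)$, plus 1 if the child is bad. By (6), $W_{m+1}\le B_{m+1}+3bW_m+e_m$, and $W_{m_0}=B_{m_0}$. Summing over $m$ completes the proof. ∎

Bounds on loops produce coordinates, by the usual duality for shortest paths.

**Lemma 3.** *Suppose that the sum of $v:P\times P\to\mathbf R^d$ around every loop has norm at most $\delta\ell$. Then the shortest-path distances $F_i$ from a fixed source, for the weights $v_i(y,z)+2\delta(\rho(y,z)+h)$, exist and satisfy*

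$$F(z)-F(y)=v(y,z)+O(\delta|y-z|_h).$$

*Proof.* The added term lies between $\delta|y-z|_h$ and $3\delta|y-z|_h$. So there are no negative cycles, and

$$-v_i(z,y)-3\delta|y-z|_h\le F_i(z)-F_i(y)\le v_i(y,z)+3\delta|y-z|_h.$$

The loop $y,z,y$ gives $|v(y,z)+v(z,y)|\le2\delta|y-z|_h$. ∎

### 3.4 Proof of Theorem 2

**Stage 3 has a solution.** The true configuration need not satisfy (c). We deform it so that it turns with the charts along the seams.

Let $\chi_m:P\to[0,1]$ be a $1/s_m$-Lipschitz function which equals 1 within $2s_m$ of $S_m$ and vanishes beyond $3s_m$. Define orthogonal matrices, depending on $y\in P$, by $R_0=\Gamma_0$ and

$$R_m=R_{m-1}D_m,\qquad D_m=\Pi\big(\mathrm{Id}+\chi_m(\Gamma_{m-1}^T\Gamma_m-\mathrm{Id})\big).$$

Lemma 1, applied to the edge $(y^{m-1},y^m)$, gives $\|\Gamma_m(y)-\Gamma_{m-1}(y)\|\le C\epsilon$. Consequently

$$\|D_m(y)-\mathrm{Id}\|\le C\epsilon,\qquad\|D_m(y)-D_m(z)\|\le C\epsilon|y-z|/s_m.$$

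The second bound comes from Lemma 1 when $|y-z|\le s_m$, and from the first bound otherwise. Hence $\|R_m-R_{m-1}\|\le C\epsilon$, and

$$\|R_m(y)-R_m(z)\|\le\sum_{j=1}^m\|D_j(y)-D_j(z)\|\le C\epsilon|y-z|/s_m.\tag{8}$$

We show that $v^*(y,z)=R_{m(y,z)}(y)(z-y)$ sums to $O(\epsilon\ell)$ around any loop. On a good arc of level $j$ we have $D_j=\mathrm{Id}$. So the middle expression in (8) shows that $R_m$ varies by at most $C\epsilon w(I)$ on an arc $I$ of level $m$; the terms with $j\le m_0$ are covered because the root is bad. Also $\|R_{m+1}-R_m\|\le C\epsilon w(I')$ on each child $I'$ of $I$.

To an arc of level $m$ from $y$ to $z$, or a step $(y,z)$ detached at level $m$, assign the vector $\alpha=R_m(y)(z-y)$. The displacements of the parts of $I$ add up to that of $I$, so

$$\Big|\sum_{\text{parts of }I}\alpha-\alpha(I)\Big|\le C\epsilon\,w(I)\big(|I|+e(I)\big)+C\epsilon\sum_{\text{children }I'}w(I')|I'|.$$

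Sum over all $I$. The right sides total $O(\epsilon\ell)$, by Lemma 2 and (6). The vectors on the left telescope to the sum of $\alpha$ over all steps, since $\alpha$ vanishes on the root. By (3) and (5), this sum differs from the sum of $v^*$ by $O(\epsilon\ell)$, as required.

Lemma 3 and (3) now give a map $F^*$, which we translate to vanish at the root landmark, such that

$$F^*(z)-F^*(y)=R_m(y)(z-y)+O(\epsilon s_m)\qquad(|y-z|\le11s_m).\tag{9}$$

Put $E_m=R_m\Gamma_m^T$. Then $E_0=\mathrm{Id}$, and $E_m(y)=E_{m-1}(y)$ wherever $\chi_m(y)=1$. For $p\in P_m$, obtain $t_p$ by rounding $F^*(p)$ to the lattice. If $p\notin S_m$, obtain $U_p$ by rounding $E_m(p)$. Otherwise copy $U_p$ from the parent, so that (c) holds.

In the second case, let $q\in P_j$ be the nearest ancestor of $p$ which is not in a seam. For $j<i\le m$, the point $p$ is within $2s_i$ of its level-$i$ ancestor, which lies in $S_i$. So $\chi_i(p)=1$, and by (8) and Lemma 1,

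$$E_m(p)=E_j(p)=E_j(q)+O(\epsilon).$$

In both cases, then, $U_p=R_m(p)G_p^T+O(\epsilon)$. Together with (8), (9) and Lemma 1, this gives (a) and (b) for a sufficiently large $K$, which we now fix.

**Every solution of Stage 3 gives a correct output.** Take any solution. The bound $\|U_p-U_q\|\le K\epsilon$ holds for cut pairs too, by induction on the level: both members copy their parents, which are equal or adjacent. So the matrices $Q_p=U_pG_p$ are within $O(\epsilon)$ of orthogonal matrices, and change by $O(\epsilon)$ across every edge. By Lemma 1 and (3),

$$v(y,z)=Q_{y^m}(z-y)+O(\epsilon s_m)\qquad(|y-z|\le4s_m).\tag{10}$$

Put $t(y)=t_p+U_p\psi_p(y)$, where $p=y^L$. Sum (b) along the chain $y^m,\dots,y^L$, replacing each $Q_{y^j}$ by $Q_{y^m}$. The error at level $j$ is $O(\epsilon(j-m+1)s_j)$, so

$$t(y)=t_{y^m}+Q_{y^m}(y-y^m)+O(\epsilon s_m).\tag{11}$$

Define $\beta(y,z)=v(y,z)-t(z)+t(y)$. Around any loop, $\beta$ and $v$ have the same sum. Fix a loop, and write $\beta(I)$ for the value of $\beta$ on the ends of $I$. We need two facts.

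First, if $y,z$ lie on a good arc of level $m$, then $y^m\notin S_m$. So $y^m,z^m$ are equal or form an edge which is not cut. Now (b), (10) and (11) give

$$|\beta(y,z)|\le C\epsilon s_m.\tag{12}$$

Second, on any arc $I$ of level $m$, the matrices $Q_{y^m}$ agree to within $O(\epsilon)$. By (10),

$$\Big|\sum_{\text{parts of }I}\beta-\beta(I)\Big|\le C\epsilon\,s(I)\,(1+\#\text{parts of }I).\tag{13}$$

Sum (13) over the bad arcs only. By (5), (6) and Lemma 2, the right sides total $O(\epsilon\ell)$. In the sum of the vectors on the left, each bad child of a bad arc cancels, and the root has $\beta=0$. Three kinds of term remain:

- Good children of bad arcs. By (12), each contributes $O(\epsilon s(I))$, where $I$ is its parent. These total $O(\epsilon\ell)$, just as the right sides do.
- Bad children $I$ of good arcs. By (12) applied to the parent, each contributes $O(\epsilon s(I))$. These total $O(\epsilon\ell)$ by Lemma 2.
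- Steps detached from bad arcs.

The sum of $\beta$ over steps detached from bad arcs is therefore $O(\epsilon\ell)$. By (12) and (5), so is the sum over steps detached from good arcs. Thus Lemma 3 applies to $v$ with $\delta=K'\epsilon$, for a suitable $K'$. Using (10) at level $m=m(y,z)$, we conclude that

$$F(z)-F(y)=Q_{y^m}(z-y)+O(\epsilon|y-z|_h).$$

Taking norms gives the required bound.

**Running time.** Stages 1, 2 and 4 take time polynomial in $N$ and $L$, using the Bellman–Ford algorithm in Stage 4.

For Stage 3, let the *window* of a landmark consist of it and its descendants at most $T$ levels below. A window has at most $C^{T+1}\le(L+2)^{O(1)}$ members. Given the pose of a parent, (b) allows at most $C$ poses for each child, and (a) allows at most $C$ for the root.

Enumerate the poses on the window of the root, checking the constraints within it. Given poses on the window of $p\in P_m$, treat each child $q$ separately. Enumerate the poses of its descendants at level $m+1+T$, check the constraints within the window of $q$, and recurse. Accept if every child has a successful extension.

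The children really are independent. At level $m+1+T$ or deeper, an adjacent pair descended from different members of $P_{m+1}$ is cut, so no constraint joins its members. The recursion has depth at most $L+1$, and so takes time $N^{O(1)}\exp\big((L+2)^{O(1)}\big)$.

It remains to bound $L$. By thickness, for $h\le t\le\Delta$ every ball of radius $2t$ centred in $P$ contains two disjoint balls of radius $\tau t/4$ centred in $P$. Iterating gives $\log(\Delta/h)\le C\log N$, and hence $L\le C\log N$. ∎

### 3.5 Example

SMDS revises its coarse choices in the light of what it finds at fine scales. Some such feedback is necessary. Label the data by the grid $\Lambda_n=2^{-n}\mathbf Z^d\cap[0,1]^d$, with $n$ large and even. Consider any deterministic method in which, for every $m$, the positions assigned to $\Lambda_m$ depend only on the entries of $\rho$ within $\Lambda_m$.

An adversary places the point labelled $\xi$ at $(g(\xi_1),\xi_2,\dots,\xi_d)$. It starts with $g$ equal to the identity, exact distances on $\Lambda_0$, and the unit segment $\sigma_0$ on the first axis. For $m=1,\dots,n/2$, it reveals the new entries within $\Lambda_m$ according to the current $g$. The method must give one half $\sigma_m$ of $\sigma_{m-1}$ at least half of the embedded length of $\sigma_{m-1}$. The adversary then moves the value of $g$ at the midpoint, keeping $g$ linear on both halves, so that $\sigma_m$ shrinks by the factor $1-\epsilon/2$. After the last stage it reveals the remaining distances exactly.

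Stages after the $m$th do not move $\Lambda_m$, so (2) holds. The final set is thick, with $h$ of order $2^{-n}$ and $\tau$ depending only on $d$. The segment $\sigma_{n/2}$ is much longer than $h$, and its magnification is at least $(1-\epsilon/2)^{-n/2}=N^{\Omega(\epsilon/d)}$ times that of $\sigma_0$. On the same input SMDS has relative error $O(\epsilon)$.

## 4 Conclusion

For thick data in fixed dimension, distances known to a sufficiently small relative error can be converted, in quasi-polynomial time, into coordinates whose relative error is of the same order at every scale above the resolution. This meets the aim of the global approach in the worst-case sense. It also shows that the conformal model of [1] tolerates small violations of both conformality and uniform sampling, however irregular they are.

The result is theoretical: the constants and the exponent in the running time are large, and we do not propose SMDS as a practical replacement for LMDS. We do not know whether polynomial time is possible, or how far the assumptions of thickness and small $\epsilon$ can be relaxed before the hardness result of [9] takes over.

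## References

[1] de Silva, V. & Tenenbaum, J.B. (2003) Global versus local methods in nonlinear dimensionality reduction. *Advances in Neural Information Processing Systems 15*. MIT Press.

[2] Tenenbaum, J.B., de Silva, V. & Langford, J.C. (2000) A global geometric framework for nonlinear dimensionality reduction. *Science* **290**: 2319–2323.

[3] Bernstein, M., de Silva, V., Langford, J.C. & Tenenbaum, J.B. (2000) Graph approximations to geodesics on embedded manifolds. Preprint.

[4] Arias-Castro, E. & Chau, P.A. (2020) Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

[5] Aamari, E., Berenfeld, C. & Levrard, C. (2022) Optimal reach estimation and metric learning. arXiv:2207.06074.

[6] Arias-Castro, E., Javanmard, A. & Pelletier, B. (2020) Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *Journal of Machine Learning Research* **21**.

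[7] Cheeger, J. & Colding, T.H. (1997) On the structure of spaces with Ricci curvature bounded below I, Appendix 1. *Journal of Differential Geometry* **46**.

[8] David, G. & Toro, T. (2012) Reifenberg parameterizations for sets with holes. *Memoirs of the AMS* **215**.

[9] Matoušek, J. & Sidiropoulos, A. (2008) Inapproximability for metric embeddings into $\mathbf R^d$. arXiv:0807.2472.

[10] Demaine, E., Hesterberg, A., Koehler, F., Lynch, J. & Urschel, J. (2021) Multidimensional scaling: approximation and complexity. arXiv:2109.11505.

[11] Bakshi, A., Cohen-Addad, V., Hopkins, S.B., Jayaram, R. & Lattanzi, S. (2025) Metric embeddings beyond bi-Lipschitz distortion via Sherali-Adams. arXiv:2311.17840.

[12] Christ, M. (1990) A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. *Colloquium Mathematicum* **60/61**.

[13] Arora, S. (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* **45**.

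[14] Jones, P.W. (1990) Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae* **102**.

[15] Whitney, H. (1935) A function not constant on a connected set of critical points. *Duke Mathematical Journal* **1**.

[16] Cucuringu, M., Lipman, Y. & Singer, A. (2012) Sensor network localization by eigenvector synchronization over the Euclidean group. *ACM Transactions on Sensor Networks* **8**.

[17] Tukia, P. & Väisälä, J. (1980) Quasisymmetric embeddings of metric spaces. *Annales Academiae Scientiarum Fennicae, Series A I* **5**.

[18] Alamgir, M. & von Luxburg, U. (2012) Shortest path distance in random $k$-nearest neighbor graphs. *International Conference on Machine Learning*.

[19] Väisälä, J., Vuorinen, M. & Wallin, H. (1994) Thick sets and quasisymmetric maps. *Nagoya Mathematical Journal* **135**.
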